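# Optimal Order Finite Element Error Estimates for Parabolic Control Problems with Observations at Space-Time Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained distributed control of the heat equation on a convex polygon or polyhedron, with the state observed at finitely many points of space-time. The sensors are interior to the domain and lie off the boundary of the control region. The adjoint state is a combination of heat kernels and in general is not square integrable. We use the DG(0)-CG(1) method with variational discretization, on quasi-uniform meshes and arbitrary time grids. First, we bound the *relative* error of the discrete heat kernel at interior points, in an explicit range that reaches far into its Gaussian tail. Second, we deduce that the $L^2$ error of the control is $\mathcal O(k+h^2|\ln h|)$ in three dimensions and $\mathcal O((k+h^2)|\ln(k+h^2)|^{5/2})$ in two. For well-spread samples we also make the dependence on their number explicit. Finally, we prove lower bounds for uniform time steps, control bounds of opposite signs, sensors in the control region and any nonzero data. They show that the order $k+h^2$ is optimal and that the exponent $5/2$ is attained when $h^2/k$ is small.

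## 1. Introduction

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron, $I=(0,T)$ and $Q=I\times\Omega$. The state $y$ and the control $u$ are related by

$$\partial_ty-\Delta y=\mathcal Bu\ \text{ in }Q,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=0. \tag{1.1}$$

Here $\mathcal B$ is extension by zero from $I\times\omega$, and $\omega\subseteq\Omega$ is open and nonempty. For real numbers $u_a<u_b$ we put

$$U=L^2(I\times\omega),\qquad U_{ad}=\{u\in U:\ u_a\le u\le u_b\ \text{a.e.}\}.$$

Given distinct points $z^i=(t^i,x^i)\in(0,T]\times\Omega$, data $y_d\in\mathbb R^N$ and $\alpha>0$, the control problem is

$$\min_{u\in U_{ad}}\ \mathcal J(y,u):=\frac1{2N}\sum_{i=1}^N|y(z^i)-y_d^i|^2+\frac\alpha2\|u\|_U^2\quad\text{subject to (1.1)}. \tag{1.2}$$

This is the form that tracking and source identification take when the data are finitely many sensor readings.

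Elliptic problems with point observations are analyzed in [1, 3, 5]. Liang, Gong and Xie [14] treated parabolic problems whose observations are pointwise *either* in space *or* in time. For the DG(0)-CG(1) method they proved the order $k^{1/2}+h$, up to logarithms. Problem (1.2) is the remaining case, with observations pointwise in both variables. It is more singular than either of theirs, because its adjoint state in general does not belong to $L^2(Q)$. We know of no earlier error analysis for it. The idea of [14], which pairs an $L^1$ error of the adjoint with the control bounds, again gives $k^{1/2}+h$ up to a logarithm.

We show that the true order is twice as high. Up to logarithms, it equals the order known for distributed observations [15]. If no $x^i$ lies on $\partial\omega$, then on quasi-uniform meshes and arbitrary time grids, for small $k+h^2$,

$$\|\bar u-\bar u_{kh}\|_U\le C\begin{cases}(k+h^2)\,|\ln(k+h^2)|^{5/2},&n=2,\\[2pt] k+h^2|\ln h|,&n=3.\end{cases} \tag{1.3}$$

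In both dimensions the state and its observed values converge with order $k+h^2|\ln h|$ (Theorem 6.1). Three further results complete the picture.

- Suppose that $u_a<0<u_b$, all $x^i\in\omega$, and the time steps are uniform. For every $y_d\ne0$ the control error is at least $c(k+h^2)$. If $n=2$ and $h^2/k$ is small, it has exact order $k|\ln k|^{5/2}$ (Theorem 7.1).
- Suppose that $\omega=\Omega$, $u_a<0<u_b$, and $y_d$ is interior to the attainable set. Then $C$ is independent of $\alpha$ (Theorem 6.2).
- For bounded data and well-spread samples that stay away from $\partial\Omega$, the error is at most $\min\{k^{1/2}+h,\ N^{1/n}(k+h^2)\}$, up to logarithms and a constant independent of $N$ (Theorem 6.3). The order of [14] reappears when the samples become as dense as the grid.

The first ingredient is that the control is saturated near a pole of the adjoint. This was exploited for elliptic problems in [1, 4], where the control is constant on a whole ball around the pole. In [1] it gave second order for $n=2$, and the case $n=3$ was left open.

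In the parabolic case there is in general no such ball. At time $s$ before an observation, the control leaves its bound at a distance of about $(2ns|\ln s|)^{1/2}$ from the sensor, so the free boundary runs into the pole. Along it, the heat kernel is smaller than its maximum by the factor $s^{n/2}$. The pointwise estimates of [11], and the smoothing estimates for measure data in [12, 13], control absolute errors and do not capture this factor.

The second ingredient supplies it. Let $\Gamma$ be the Dirichlet heat kernel and $\Gamma_\kappa$ its fully discrete counterpart. Theorem 5.1 shows that for $x,x'$ in a compact subset of $\Omega$ and $s\le T$,

$$\left|\frac{\Gamma_\kappa(x,x')}{\Gamma(s,x,x')}-1\right|\le C\,\frac{(k+h^2)\Lambda^2+h^2|\ln h|\,\Lambda}{s},\qquad \Lambda=1+\frac{|x-x'|^2}{s}, \tag{1.4}$$

whenever $(k+h^2)\Lambda^2\le cs$. No discrete maximum principle is assumed.

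Estimate (1.4) is a finite element analogue of the local limit theorems for large deviations [17]. Heat kernels on lattices and isoradial graphs are studied in [7, 16, 19], where positivity or explicit formulas are available. Our proof combines Davies' exponential weights [6], the resolvent approach to finite element errors [8, 20], and the interior estimate of Schatz and Wahlbin [18]. We apply these on time blocks so short that the weight is harmless. We then sum the block errors by the classical telescoping argument, so that only the exact semigroup determines the constant in the exponent.

Section 2 collects properties of the heat kernel. Sections 3 and 4 give the continuous and discrete optimality systems. Section 5 proves (1.4), Section 6 the upper bounds for the control problem, and Section 7 the lower bounds.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $A=-\Delta$ with Dirichlet conditions, and let $E(s)=e^{-sA}$, with kernel $\Gamma(s,x,x')$. By convexity, $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$, see [9]. Together with the Gagliardo–Nirenberg inequality this gives

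$$\|\nabla^2v\|\le C\|\Delta v\|,\qquad \|v\|_{L^\infty}\le C\|v\|^{1-n/4}\|\Delta v\|^{n/4},\qquad v\in D(A). \tag{2.1}$$

We use the notation

$$H(s,x)=(4\pi s)^{-n/2}e^{-|x|^2/(4s)},\qquad \Omega_\rho=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\rho\},$$

and the parabolic metric $d((t,x),(t',x'))=\max\{|t-t'|^{1/2},|x-x'|\}$. We fix $\rho>0$ such that all $x^i\in\Omega_{2\rho}$. The following bounds are classical (cf. [2]).

**Lemma 2.1.** *One has $0\le\Gamma(s,x,x')\le H(s,x-x')$. For $x,x'\in\Omega_\rho$ and $0<s\le T$,*

$$\Gamma(s,x,x')\ge\max\{c,\ 1-Ce^{-c/s}\}\,H(s,x-x').$$

*Proof.* The quotient $\Gamma/H$ is the probability that the Brownian bridge from $x'$ to $x$ stays in $\Omega$. Since $\Omega_\rho$ is convex, this is at least the probability that a bridge of the same duration from $0$ to $0$ stays in the ball of radius $\rho$. That probability is positive, decreases with $s$, and is at least $1-Ce^{-c/s}$. $\square$

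For $\xi\in\mathbb R^n$ put $\|v\|_{\xi,p}=\|e^{\xi\cdot x}v\|_{L^p(\Omega)}$ and $\|v\|_\xi=\|v\|_{\xi,2}$. Since $e^{\xi\cdot x}H(s,x)=e^{|\xi|^2s}H(s,x-2s\xi)$, Young's inequality gives

$$\|E(s)v\|_{\xi,q}\le Cs^{-\frac n2(\frac1p-\frac1q)}e^{|\xi|^2s}\|v\|_{\xi,p},\qquad 1\le p\le q\le\infty. \tag{2.2}$$

It is essential below that $C=1$ when $p=q$. The estimate also holds for $v=\delta_{x'}$, with $p=1$ and $\|\delta_{x'}\|_{\xi,1}=e^{\xi\cdot x'}$.

We pass from linear to radial weights by means of

$$e^{\mu|x|/\sqrt n}\le\sum_{l=1}^n\big(e^{\mu\mathbf e_l\cdot x}+e^{-\mu\mathbf e_l\cdot x}\big),\qquad\mu\ge0, \tag{2.3}$$

where the $\mathbf e_l$ are the coordinate vectors.

## 3. Optimal control problem

Let $G^i(t,x)=\Gamma(t^i-t,x,x^i)$ for $t<t^i$, and $G^i=0$ otherwise. Write $\mathbf G=(G^1,\dots,G^N)$. Each $G^i$ solves the backward heat equation in $(\mathbb R\times\Omega)\setminus\{z^i\}$. There it is smooth, and analytic in $x$. By Lemma 2.1,

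$$G^i\le C\,d(\cdot,z^i)^{-n},\qquad G^i\in L^1(Q)\setminus L^2(Q).$$

For $u\in U_{ad}$ the state $y(u)$ is continuous, and its observed values are

$$\mathcal Su:=\big(y(u)(z^i)\big)_{i=1}^N=\int_Q\mathbf G\,\mathcal Bu .$$

Let $P(v)=\max\{u_a,\min\{u_b,v\}\}$. For $\lambda\in\mathbb R^N$ define $u(\lambda)=P(\lambda\cdot\mathbf G)|_{I\times\omega}$.

**Theorem 3.1.** *Problem (1.2) has a unique solution $\bar u$, with state $\bar y$. There is $\bar\lambda\in\mathbb R^N$ such that*

$$\bar u=u(\bar\lambda),\qquad \alpha N\bar\lambda+\mathcal S\bar u=y_d. \tag{3.1}$$

*Proof.* The set $U_{ad}$ is weak-$*$ compact in $L^\infty$, and $\mathcal S$ is weak-$*$ continuous. The reduced cost is strictly convex and weak-$*$ lower semicontinuous, so it has a unique minimizer. Define $\bar\lambda$ by the second equation in (3.1). Differentiation along admissible segments gives

$$\int_{I\times\omega}(\bar u-\bar\lambda\cdot\mathbf G)(v-\bar u)\ge0\qquad\forall v\in U_{ad}, \tag{3.2}$$

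which is equivalent to the first equation. $\square$

The adjoint state is $\bar p=-\alpha\bar\lambda\cdot\mathbf G$.

## 4. Finite element discretization for the control problem

Partition $(0,T]$ into intervals $I_m=(t_{m-1},t_m]$ of lengths $k_m$, and let $k=\max_mk_m$. No condition is imposed on this partition, and observation times may be grid points.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a shape regular, quasi-uniform simplicial mesh of size $h$. We denote by $\pi_h$, $P_h$ and $R_h$ the nodal interpolant, the $L^2$ projection and the Ritz projection. Further, $A_h$ and $P_h\delta_{x'}$ are defined by $(A_hv,\chi)=(\nabla v,\nabla\chi)$ and $(P_h\delta_{x'},\chi)=\chi(x')$ for $v,\chi\in V_h$. Set

$$\varepsilon=(k+h^2)^{1/2},\qquad L=|\ln\varepsilon|,\qquad \eta=k+h^2|\ln h|.$$

We always assume that $\varepsilon$ is sufficiently small. Then $\varepsilon^2\le\eta\le2\varepsilon^2L$. The constants $c,C>0$ never depend on $h$ or on the time grid.

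The DG(0)-CG(1) state $y_{kh}(u)$ equals $y_m\in V_h$ on $I_m$, where $y_0=0$ and

$$(1+k_mA_h)y_m=y_{m-1}+P_h\int_{I_m}\mathcal Bu\,dt .$$

From [15] we have

$$\|y(u)-y_{kh}(u)\|_{L^2(Q)}\le C\varepsilon^2\|u\|_U. \tag{4.1}$$

Following [10], the discrete control $\bar u_{kh}$ minimizes $\mathcal J(y_{kh}(u),u)$ over $U_{ad}$. We put $\bar y_{kh}=y_{kh}(\bar u_{kh})$.

A *step family* $\kappa$ is a nonempty finite list of steps $k_j\in(0,k]$. We write

$$|\kappa|=\sum_jk_j,\qquad E_\kappa=\prod_j(1+k_jA_h)^{-1}P_h,\qquad \Gamma_\kappa(\cdot,x')=E_\kappa\delta_{x'}.$$

Suppose that $t^i\in I_{m_i}$. On $I_m$ with $m\le m_i$, let $G^i_{kh}=\Gamma_\kappa(\cdot,x^i)$ with $\kappa=(k_m,\dots,k_{m_i})$. On later intervals let $G^i_{kh}=0$. Solving the recursion gives

$$\mathcal S_{kh}u:=\big(y_{kh}(u)(z^i)\big)_{i=1}^N=\int_Q\mathbf G_{kh}\,\mathcal Bu .$$

With $u_{kh}(\lambda)=P(\lambda\cdot\mathbf G_{kh})|_{I\times\omega}$, the proof of Theorem 3.1 yields

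$$\bar u_{kh}=u_{kh}(\bar\lambda_{kh}),\qquad \alpha N\bar\lambda_{kh}+\mathcal S_{kh}\bar u_{kh}=y_d. \tag{4.2}$$

The next lemma reduces the error analysis to a fixed coefficient vector.

**Lemma 4.1.** *Let $\hat u=u_{kh}(\bar\lambda)$, $\mu=\bar\lambda_{kh}-\bar\lambda$ and $\varrho=\mathcal S\bar u-\mathcal S_{kh}\hat u$. Then*

$$\|\bar u_{kh}-\hat u\|_U^2+\alpha N|\mu|^2\le|\mu||\varrho|. \tag{4.3}$$

*In particular, $\|\bar u_{kh}-\hat u\|_U\le(\alpha N)^{-1/2}|\varrho|$ and $|\mathcal S\bar u-\mathcal S_{kh}\bar u_{kh}|=\alpha N|\mu|\le|\varrho|$.*

*Proof.* We have $(P(a)-P(b))^2\le(a-b)(P(a)-P(b))$. Hence, by (3.1) and (4.2),

$$\|\bar u_{kh}-\hat u\|_U^2\le\mu\cdot\mathcal S_{kh}(\bar u_{kh}-\hat u)=\mu\cdot(\varrho-\alpha N\mu).\qquad\square$$

We also quote the interior estimate of [18, Theorem 5.1 and Corollary 5.1].

**Lemma 4.2.** *Let $B$ be an interior ball of fixed radius with center $x'$, and let $b\in\{0,1\}$. Suppose that $v\in H^1$ is continuous and that the finite element function $v_h$ satisfies*

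$$(\nabla(v-v_h),\nabla\chi)+b(v-v_h,\chi)=0$$

*for all finite element functions $\chi$ supported in $B$. Then, for small $h$,*

$$|(v-v_h)(x')|\le C|\ln h|\,\|v-\pi_hv\|_{L^\infty(B)}+C\|v-v_h\|_{L^2(B)}.$$

*The constant and the threshold for $h$ depend only on the radius and the mesh regularity.*

## 5. Error estimates for the discrete heat kernel

In this section constants depend only on $\Omega$, $T$, $\rho$ and the mesh regularity. For $\zeta\ne0$ with $|\arg\zeta|\le3\pi/4$, let

$$\mathcal R=(\zeta+A)^{-1},\qquad \mathcal R_h=(\zeta+A_h)^{-1}P_h.$$

**Lemma 5.1.** *There is $c_0\in(0,1]$ such that, if $|\xi|^2\le c_0\min\{|\zeta|,h^{-2}\}$, then*

$$|\zeta|\big(\|\mathcal Rf\|_\xi+\|\mathcal R_hf\|_\xi\big)+h^{-2}\|(\mathcal R-\mathcal R_h)f\|_\xi\le C\|f\|_\xi, \tag{5.1}$$

$$\|\mathcal R_h\delta_{x'}\|_\xi\le Ce^{\xi\cdot x'}|\zeta|^{-1}\min\{|\zeta|,h^{-2}\}^{n/4},\qquad x'\in\Omega. \tag{5.2}$$

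*Proof.* Put $w=e^{\xi\cdot x}$ and

$$a(v,\chi)=\zeta(v,\chi)+(\nabla v,\nabla\chi),\qquad [v]_\xi^2=|\zeta|\|v\|_\xi^2+\|\nabla v\|_\xi^2.$$

Then $|a(v,\chi)|\le[v]_\xi[\chi]_{-\xi}$ and $[w^2v]_{-\xi}\le C[v]_\xi$. Moreover,

$$|a(v,w^2v)|\ge\big|\zeta\|v\|_\xi^2+\|\nabla v\|_\xi^2\big|-2|\xi|\|v\|_\xi\|\nabla v\|_\xi\ge\big(\cos\tfrac{3\pi}8-\sqrt{c_0}\big)[v]_\xi^2 .$$

For $v\in V_h$ let $\psi=(1-\pi_h)(w^2v)$. On a cell containing the point $x_*$, we have $\psi=(1-\pi_h)((w^2-w^2(x_*))v)$. Inverse estimates therefore give

$$\|\psi\|_{-\xi}+h\|\nabla\psi\|_{-\xi}\le C|\xi|h\|v\|_\xi,$$

so that $[\psi]_{-\xi}\le C\sqrt{c_0}[v]_\xi$. For small $c_0$, the test functions $w^2v$ and $\pi_h(w^2v)$ now show that

$$[v]_\xi\le C\sup_\chi\frac{|a(v,\chi)|}{[\chi]_{-\xi}}$$

holds both on $H_0^1(\Omega)$ and on $V_h$.

Let $v=\mathcal Rf$ and $v_h=\mathcal R_hf$. It follows that

$$[v]_\xi+[v_h]_\xi\le C|\zeta|^{-1/2}\|f\|_\xi,\qquad [v-v_h]_\xi\le C[v-\pi_hv]_\xi .$$

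The first inequality bounds the first two terms of (5.1). It also bounds the third if $|\zeta|h^2>1$.

Since $\Delta(wv)=w(\zeta v-f+2\xi\cdot\nabla v+|\xi|^2v)$, estimate (2.1) gives $\|\Delta(wv)\|+\|\nabla^2v\|_\xi\le C\|f\|_\xi$. For $|\zeta|h^2\le1$ we obtain $[v-v_h]_\xi\le Ch\|f\|_\xi$. The Aubin–Nitsche argument, with $(\bar\zeta,-\xi)$ in the dual problem, completes the proof of (5.1).

By duality and a change of sign of $\xi$, (5.2) follows from

$$\|wv_h\|_{L^\infty}\le C|\zeta|^{-1}\min\{|\zeta|,h^{-2}\}^{n/4}\|f\|_\xi.$$

For $|\zeta|h^2>1$ this is a consequence of (5.1) and an inverse estimate. Otherwise (2.1) and (5.1) give

$$\|wv_h\|_{L^\infty}\le C\|wv\|_{L^\infty}+Ch^{-n/2}\|v_h-\pi_hv\|_\xi\le C\big(|\zeta|^{n/4-1}+h^{2-n/2}\big)\|f\|_\xi,$$

which suffices. $\square$

For a step family $\kappa$, let

$$\gamma=\Big\{\frac1{2|\kappa|}+re^{\pm3\pi\mathrm i/4}:r\ge0\Big\},\qquad q(\zeta)=\prod_j(1-k_j\zeta)^{-1},$$

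with $\gamma$ oriented upwards. Then

$$E_\kappa=\frac1{2\pi\mathrm i}\int_\gamma q(\zeta)\mathcal R_h\,d\zeta,\qquad E(\sigma)=\frac1{2\pi\mathrm i}\int_\gamma e^{\sigma\zeta}\mathcal R\,d\zeta. \tag{5.3}$$

On $\gamma$ we have $|\kappa||\zeta|\ge1/3$. Also $|\kappa|\operatorname{Re}\zeta=\frac12-b$, where $b\ge0$ and $1+b\simeq|\kappa||\zeta|$. Put $\beta_j=k_j/|\kappa|$. If $m\beta_j\le1$ for all $j$, then Bernoulli's inequality gives

$$1-k_j\operatorname{Re}\zeta\ge(1-\beta_j/2)(1+b\beta_j)\ge e^{-\beta_j}(1+b/m)^{m\beta_j}.$$

Consequently,

$$|q(\zeta)|\le\prod_j(1-k_j\operatorname{Re}\zeta)^{-1}\le C(|\kappa||\zeta|)^{-m}\quad\text{on }\gamma. \tag{5.4}$$

This always holds with $m=1$. It holds with $m=5$ if $|\kappa|\ge5k$.

**Lemma 5.2.** *Let $c_1^2=c_0/6$. If $|\xi|^2(\min\{k,|\kappa|\}+h^2)\le c_1^2$ and $x'\in\Omega$, then*

$$\|E_\kappa\delta_{x'}\|_\xi\le C(|\kappa|+h^2)^{-n/4}\exp\big(\xi\cdot x'+C|\xi|^2|\kappa|\big).$$

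*Proof.* Put $\sigma_0=c_0/(3|\xi|^2)$. If $|\kappa|\le\sigma_0$, then Lemma 5.1 applies on $\gamma$. Since $n/4<1$, formulas (5.2)–(5.4) with $m=1$ give the assertion. Similarly, (5.1) gives $\|E_\kappa f\|_\xi\le C\|f\|_\xi$.

If $|\kappa|>\sigma_0$, then $k\le\sigma_0/2$. Split $\kappa$ into at most $1+2|\kappa|/\sigma_0$ families of length at most $\sigma_0$, the first of which has length at least $\sigma_0/2$. Multiply their bounds. The resulting factor $C^{1+2|\kappa|/\sigma_0}(2|\kappa|/\sigma_0)^{n/4}$ is absorbed by the exponential. $\square$

We next estimate the error over one short block.

**Lemma 5.3.** *Let $c_2=c_0/24$ and let $C_2$ be sufficiently large. Assume that*

$$C_2\varepsilon^2\le\sigma\le T,\qquad \big||\kappa|-\sigma\big|\le4k,\qquad|\xi|^2\sigma\le c_2,\qquad x'\in\Omega_\rho.$$

*Then $F=E_\kappa-E(\sigma)$ satisfies*

$$\|Ff\|_\xi\le\nu\|f\|_\xi,\qquad \sigma^{n/4}\|F\delta_{x'}\|_\xi+\|F\delta_{x'}\|_{\xi,1}\le\nu'e^{\xi\cdot x'},$$

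*where $\nu=C\varepsilon^2/\sigma$ and $\nu'=C\big(\varepsilon^2+h^2\ln(\sigma/h^2)\big)/\sigma$.*

*Proof.* Translate so that $x'=0$. We prove the $L^2$ bounds for $|\xi|^2\sigma\le4c_2$, a range in which Lemma 5.1 still applies on $\gamma$. The $L^1$ bound then follows from (2.3) with $\mu=(c_2/\sigma)^{1/2}$ and the Cauchy–Schwarz inequality.

**Step 1.** For complex $\tau$ with $\operatorname{Re}\tau\le1/2$,

$$|e^\tau|\le\frac1{1-\operatorname{Re}\tau},\qquad \Big|\frac1{1-\tau}-e^\tau\Big|=\Big|\frac{\tau^2}{1-\tau}\int_0^1re^{r\tau}dr\Big|\le\frac{C|\tau|^2}{1-\operatorname{Re}\tau}.$$

Replace the factors of $q$ by exponentials one at a time, and use (5.4) with $m=5$. Taking into account the difference between $|\kappa|$ and $\sigma$, we obtain on $\gamma$

$$|q(\zeta)-e^{\sigma\zeta}|\le Ck\sigma|\zeta|^2(\sigma|\zeta|)^{-5}+Ck|\zeta|e^{-c\sigma|\zeta|}\le C\frac k\sigma(\sigma|\zeta|)^{-3}.$$

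For $l=0,1$, the operator $F^{(l)}=(1+\sigma A_h)^lE_\kappa-(1+\sigma A)^lE(\sigma)$ equals

$$\frac1{2\pi\mathrm i}\int_\gamma(1-\sigma\zeta)^l\Big[(q-e^{\sigma\zeta})\mathcal R_h+e^{\sigma\zeta}(\mathcal R_h-\mathcal R)\Big]d\zeta .$$

By (5.1), $\|F^{(l)}f\|_\xi\le C\varepsilon^2\sigma^{-1}\|f\|_\xi$. The case $l=0$ is the first assertion. In the same way, $(1+\sigma A)E(\sigma)$ is uniformly bounded in the norms $\|\cdot\|_{\pm\xi}$.

**Step 2.** Let $g=(1+\sigma A)^{-1}\delta_0$ and $g_h=(1+\sigma A_h)^{-1}P_h\delta_0$. Then

$$F\delta_0=F^{(1)}g_h+(1+\sigma A)E(\sigma)(g_h-g).$$

By (5.2), $\|g_h\|_\xi\le C\sigma^{-n/4}$. This settles the first term.

Test the second term with $f$, where $\|f\|_{-\xi}=1$. The result is $(v_h-v)(0)$, with

$$v=E(\sigma)f,\qquad v_h=(1+\sigma A_h)^{-1}P_h(1+\sigma A)v.$$

By (5.1) with $\zeta=1/\sigma$, we have $\|v-v_h\|_{-\xi}\le Ch^2/\sigma$.

Let $B$ be the ball about $0$ of radius $\frac\rho4(\sigma/T)^{1/2}$. The weight is comparable to $1$ on $3B\subset\Omega$. Interior regularity for the heat equation and (2.2) give

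$$\|\nabla^2v\|_{L^\infty(2B)}\le C\sigma^{-1-n/4}\sup_{s\le\sigma}\|E(s)f\|_{L^2(3B)}\le C\sigma^{-1-n/4}.$$

After the scaling $x\mapsto x/\sqrt\sigma$, Lemma 4.2 applies with $b=1$ and mesh size $h/\sqrt\sigma\le C_2^{-1/2}$. It yields

$$|(v-v_h)(0)|\le Ch^2\ln(\sigma/h^2)\,\sigma^{-1-n/4}.\qquad\square$$

We can now prove the relative error estimate.

**Theorem 5.1.** *There is $c_3\in(0,1]$ with the following property. Let $x'\in\Omega_\rho$, $0<s\le T$, $\big||\kappa|-s\big|\le2k$ and $1\le\Lambda\le c_3\sqrt s/\varepsilon$. Put*

$$\theta=\min\Big\{\frac{\varepsilon^2\Lambda^2+\eta\Lambda}s,\ \frac{\varepsilon\Lambda}{\sqrt s}\Big\}.$$

*(i) If $1+|\xi|^2s\le\Lambda$, then*

$$\|\Gamma_\kappa(\cdot,x')-\Gamma(s,\cdot,x')\|_\xi\le C\theta s^{-n/4}e^{\xi\cdot x'+|\xi|^2s}.$$

*(ii) If $x\in\Omega_\rho$ and $1+|x-x'|^2/s\le\Lambda$, then*

$$|\Gamma_\kappa(x,x')-\Gamma(s,x,x')|\le\min\{C\theta,\tfrac12\}\,\Gamma(s,x,x').$$

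*Proof.* Take $x'=0$, $J=\lceil\Lambda/c_2\rceil$ and $\sigma=s/J$. Then $|\xi|^2\sigma\le c_2$, and $\sigma\ge C_2\varepsilon^2$ if $c_3$ is small. Cut $\kappa$ into consecutive families $\kappa_1,\dots,\kappa_J$ with $\big||\kappa_j|-\sigma\big|\le4k$. Write

$$E=E(\sigma),\qquad F_j=E_{\kappa_j}-E,\qquad V_j=E_{\kappa_j}\cdots E_{\kappa_1}\delta_0 .$$

The constants of Lemma 5.3 satisfy

$$J\nu\le C\frac{\varepsilon^2\Lambda^2}s,\qquad\nu'\le C\frac{\eta\Lambda}s,\qquad\nu'\le C\Big(\frac{\varepsilon^2}\sigma\Big)^{3/4}\le C\Big(\frac{\varepsilon^2\Lambda^2}{s}\Big)^{3/4}J^{-3/4}.$$

Hence

$$J\nu+\nu'\le C\theta\le C,\qquad \nu'J^{n/4}\le C. \tag{5.5}$$

**Step 1.** Lemma 5.3, combined for $j\ge2$ with (2.2) for $(p,q)=(1,2)$, gives

$$\|E^{j-1}F_1\delta_0\|_\xi\le C\nu'(j\sigma)^{-n/4}e^{j\sigma|\xi|^2}.$$

Thus $Y_j=E^j\delta_0+E^{j-1}F_1\delta_0$ satisfies $\|Y_j\|_\xi\le C(j\sigma)^{-n/4}e^{j\sigma|\xi|^2}$. The difference $W_j=V_j-Y_j$ solves

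$$W_1=0,\qquad W_{j+1}=(E+F_{j+1})W_j+F_{j+1}Y_j .$$

The weighted operator norm of $E+F_{j+1}$ is at most $(1+\nu)e^{\sigma|\xi|^2}$, and $(1+\nu)^J\le C$. Since $\sum_{l<j}l^{-n/4}\le Cj^{1-n/4}$, we conclude that

$$\|V_j-E^j\delta_0\|_\xi\le C(\nu'+j\nu)(j\sigma)^{-n/4}e^{j\sigma|\xi|^2},\qquad1\le j\le J. \tag{5.6}$$

For $j=J$ this is (i). It also shows that $\|V_j\|_\xi\le C(j\sigma)^{-n/4}e^{j\sigma|\xi|^2}$.

**Step 2.** Choose $\xi=x/(2s)$, so that $s^{-n/2}e^{|\xi|^2s-\xi\cdot x}=(4\pi)^{n/2}H(s,x)$. Evaluate at $x$ the identity

$$V_J-E^J\delta_0=E^{J-1}F_1\delta_0+\sum_{j=2}^{J-1}E^{J-j}F_jV_{j-1}+F_JV_{J-1}.$$

By (2.2) with $(p,q)=(1,\infty)$, the first term is bounded by $C\nu'H(s,x)$. With $(p,q)=(2,\infty)$, the sum is bounded by

$$C\nu\,e^{|\xi|^2s-\xi\cdot x}\sum_{j=2}^{J-1}\big((J-j)(j-1)\sigma^2\big)^{-n/4}\le CJ\nu\,H(s,x).$$

Since $F_J$ is symmetric, the last term equals

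$$(F_J\delta_x,E^{J-1}\delta_0)+(F_J\delta_x,V_{J-1}-E^{J-1}\delta_0).$$

Apply Lemma 5.3 with weight $-\xi$. Use its $L^1$ bound in the first product, and its $L^2$ bound together with (5.6) in the second. This gives $C(\nu'+\nu'J^{n/4}\theta)H(s,x)$.

By (5.5) and Lemma 2.1, the total is at most $C\theta\,\Gamma(s,x,0)$. Finally, $\theta\le c_3$, so decreasing $c_3$ ensures that $C\theta\le1/2$. $\square$

## 6. Error estimates for the control problem

We first consider one observation point $z^i$ and suppress its index. Put

$$D=G-G_{kh},\quad s=t^i-t,\quad r=|x-x^i|,\quad\Lambda=1+r^2/s,\quad s_0=(2\varepsilon/c_3)^2.$$

If $G_{kh}(t)\ne0$, then $s\ge-k$, and the corresponding step family satisfies $|s|\le|\kappa|\le s+2k$. The constants in the next two lemmas are uniform in $z^i\in(0,T]\times\Omega_{2\rho}$.

**Lemma 6.1.** *For almost every $t$,*

$$\|G(t)\|_{L^1}+\|G_{kh}(t)\|_{L^1}\le C,\qquad\|G(t)\|+\|G_{kh}(t)\|\le C|s|^{-n/4}, \tag{6.1}$$

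$$\|D(t)\mathbf 1_{\{d(\cdot,z^i)\ge R\}}\|\le C\eta R^{-2-n/2}\qquad\text{if }R^2>s_0. \tag{6.2}$$

*For $s\ge s_0$,*

$$\int_\Omega\Lambda^2|D(t)|\,dx\le\frac{C\eta}s,\qquad\Big|\int_\Omega D(t)\,dx\Big|\le C\eta s^{-n/4}. \tag{6.3}$$

*In particular, $\|D\|_{L^1(Q)}\le C\eta L$.*

*Proof.* Lemma 5.2 and (2.3) give $\|e^{cr/\varsigma}G_{kh}(t)\|\le C\varsigma^{-n/2}$ with $\varsigma^2=|\kappa|+h^2$. The same bound holds for $G$ with $\varsigma^2=s$. This proves (6.1). It also proves (6.2) for $s<s_0$, because then $\varsigma\le C\varepsilon$ and only points with $r\ge R$ contribute.

For $s\ge s_0$, Theorem 5.1(i) with $|\xi|=s^{-1/2}$ gives

$$\|e^{cr/\sqrt s}D(t)\|\le C\eta s^{-1-n/4}.$$

This implies the rest of (6.2) and the first part of (6.3).

For the second part, choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega_\rho$. Test the equation for $G$ with $\chi$ and the recursion for $G_{kh}$ with $R_h\chi$. For $t\in I_m$ this gives

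$$(G(t),\chi)=1+\int_t^T(G,\Delta\chi),\qquad(G_{kh}(t),R_h\chi)=R_h\chi(x^i)+\int_{t_{m-1}}^T(G_{kh},\Delta\chi).$$

We have $\|\chi-R_h\chi\|\le Ch^2$, and Lemma 4.2 gives $|1-R_h\chi(x^i)|\le C\eta$. By (6.2) with $R=\rho$, both $(D,\Delta\chi)$ and $(D,1-\chi)$ are $\mathcal O(\eta)$ at all times. Subtracting the two identities, we find

$$|(D(t),1)|\le C\eta+C(h^2+k)\|G_{kh}(t)\|\le C\eta s^{-n/4}.$$

The $L^1(Q)$ bound follows by integrating (6.1) over $s<s_0$ and (6.3) over $s\ge s_0$. $\square$

Now we bring in the control bounds. For $0\le a\le1$ define

$$\Psi_a=\min\{1,a|D|\}\,\mathbf 1_{\{aG<4\}\cup\{|D|>G/2\}}.$$

If $|u_a|,|u_b|,|b|,|\lambda|\le M$ and $a=|\lambda|/M$, then

$$|P(b+\lambda G)-P(b+\lambda G_{kh})|\le2M\Psi_a. \tag{6.4}$$

Indeed, where the indicator vanishes, both arguments have the sign of $\lambda$ and modulus at least $M$.

Let $\phi(v)=v$ for $v\le1$ and $\phi(v)=(1+\ln v)^{-2}$ for $v>1$. Put $\phi_a(s)=\phi(as^{-n/2})$. Then, uniformly in $a$,

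$$\int_0^\infty\phi_a(s)\,\frac{ds}s\le C. \tag{6.5}$$

Let $B=B_\rho(x^i)$. If $x\in B$ and $aG<4$, Lemma 2.1 gives $as^{-n/2}\le Ce^{\Lambda/4}$. Thus

$$x\in B,\quad aG(t,x)<4,\quad as^{-n/2}>1\quad\Longrightarrow\quad1\le C\Lambda^2\phi_a(s). \tag{6.6}$$

Finally, set $\mathcal E=\varepsilon^2L^{5/2}$ for $n=2$ and $\mathcal E=\eta$ for $n=3$.

**Lemma 6.2.** *Uniformly in $a\in[0,1]$ and $R\ge\varepsilon$,*

$$\int_{I\times B}(G+|G_{kh}|)\Psi_a+\|\Psi_a\|_{L^1(I,L^2(B))}\le C\eta, \tag{6.7}$$

$$\|\Psi_a\|_{L^2(I\times B)}\le C\mathcal E,\qquad\|\Psi_a\mathbf 1_{\{s\le R^2\}}\|_{L^2(I\times B)}\le C\varepsilon^2L^{13/4}R^{n/2-1}. \tag{6.8}$$

*Proof.* **Step 1.** We estimate the integral in (6.7). By (6.1), times with $s<s_0$ contribute at most $C\varepsilon^2$. Let $s\ge s_0$.

Where $|D|>G/2$, Theorem 5.1(ii) forces $\Lambda>c_3\sqrt s/\varepsilon$. There

$$G+|G_{kh}|\le5|D|\le C\Lambda^2|D|\,\varepsilon^2/s.$$

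Elsewhere, by $aG\le as^{-n/2}$ and (6.6),

$$(G+|G_{kh}|)\Psi_a\le C|D|\,aG\,\mathbf 1_{\{aG<4\}}\le C\Lambda^2|D|\phi_a(s).$$

By (6.3) and (6.5), the total contribution of these times is at most

$$C\eta\int_{s_0}^\infty\Big(\frac{\varepsilon^2}s+\phi_a(s)\Big)\frac{ds}s\le C\eta.$$

**Step 2.** Put $\ell=\ln(e+1/s)$ and $s_*=(84\,\varepsilon L/c_3)^2$. For $s\ge s_*$ we have $\ell\le3L$, and hence $28\ell\le c_3\sqrt s/\varepsilon$. Write $\theta_s=(\varepsilon^2\ell^2+\eta\ell)/s$.

On $B\cap\{\Lambda\le28\ell\}$, Theorem 5.1(ii) and Lemma 2.1 give

$$\Psi_a\le C\theta_s\,aH\,\mathbf 1_{\{aH\le C\}},\qquad H=H(s,x-x^i).$$

For $n=2$, the substitution $v=aH$ turns area measure into $4\pi s\,dv/v$. Therefore $\int(aH)^2\mathbf 1_{\{aH\le C\}}dx\le Cs$. For $n=3$, this integral is at most $C\int\min\{1,H\}^2dx\le C(s\ell)^{3/2}$.

On $\{\Lambda>28\ell\}$ we have $r^2\ge27s\ell$. Theorem 5.1(i) and (2.3), with $\mu=(\ell/s)^{1/2}$, bound the $L^2$ norm of $D(t)$ on this set by

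$$C\theta_ss^{-n/4}e^{\ell-3\ell}\le C\theta_ss^{n/4}.$$

Altogether,

$$\|\Psi_a(t)\|_{L^2(B)}\le C(\varepsilon^2\ell^2+\eta\ell)\,s^{n/4-1}\ell^{3(n-2)/4},\qquad s\ge s_*. \tag{6.9}$$

**Step 3.** For $-k\le s\le s_*$, apply Lemma 5.2, (2.2) and (2.3) with $\mu=c_1/(\varepsilon\sqrt L)$. Here $\mu^2(s_*+2k)\le CL$. Hence, for $r_*=K\varepsilon L^{3/2}$ with a sufficiently large constant $K$,

$$\|D(t)\mathbf 1_{\{r>r_*\}}\|\le C\varepsilon^5|s|^{-n/4}.$$

Since $\Psi_a^2\le\min\{1,|D|\}$, it follows that

$$\int_{\{s\le s_*\}}\|\Psi_a(t)\|^2dt\le Cs_*r_*^n+C\varepsilon^5\le C\varepsilon^{n+2}L^{2+3n/2}. \tag{6.10}$$

For $n=2$, the square of (6.9) is at most $C\varepsilon^4L^4/s$, whose integral over $(s_*,T)$ is at most $C\varepsilon^4L^5$. For $n=3$, it is bounded both by $C\eta^2\ell^{11/2}s^{-1/2}$ and by $C\varepsilon^4L^{11/2}s^{-1/2}$. Together with (6.10), these bounds prove (6.8).

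In both dimensions, the integral of (6.9) itself is at most $C\eta$. By (6.10) and the Cauchy–Schwarz inequality, the times $s\le s_*$ add at most $C\varepsilon^3L^{17/4}\le C\eta$ to the $L^1(I,L^2(B))$ norm. This completes (6.7). $\square$

We now combine the observation points. Suppose that $\sqrt{s_0}<R\le\rho$ and $d(z^i,z^j)\ge2R$ for $i\ne j$. For $\lambda\in\mathbb R^N$ put

$$Z_i=\{z\in Q:d(z,z^i)<R\},\qquad b_i=\sum_{j\ne i}\lambda_jG^j,\qquad\tilde D=\sum_j|\lambda_j||D^j|\mathbf 1_{Q\setminus Z_j}.$$

Let $M$ bound $|u_a|$, $|u_b|$, all $|\lambda_i|$, and all $\sup_{Z_i}|b_i|$. Write $\Psi^i$ for the function $\Psi_a$ at $z^i$, with $a=|\lambda_i|/M$. By (6.4) and the Lipschitz continuity of $P$,

$$|u(\lambda)-u_{kh}(\lambda)|\le\tilde D+2M\sum_i\Psi^i\mathbf 1_{Z_i}. \tag{6.11}$$

**Proposition 6.1.** *Fix the observation points, with $x^i\notin\partial\omega$. Uniformly for $\lambda$ in bounded sets, $u=u(\lambda)$ and $\hat u=u_{kh}(\lambda)$ satisfy*

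$$\|u-\hat u\|_U\le C\mathcal E,\qquad\|u-\hat u\|_{L^1(I,L^2(\omega))}+|\mathcal Su-\mathcal S_{kh}\hat u|\le C\eta .$$

*Proof.* Choose a fixed $R$ as above, so small that no ball $B_R(x^i)$ meets $\partial\omega$. Then $M\le C$ and $|\nabla b_i|\le C$ on $Z_i$. By (6.2), $\sup_t\|\tilde D(t)\|\le C\eta$. The bounds for $u-\hat u$ follow from (6.11) and Lemma 6.2.

Next, write

$$(\mathcal Su-\mathcal S_{kh}\hat u)_i=\int_QG^i_{kh}\,\mathcal B(u-\hat u)+\int_QD^i\,\mathcal Bu .$$

Insert (6.11) in the first integral. The term with $\tilde D$ is $\mathcal O(\eta)$ by (6.1), and the term with $\Psi^i$ is $\mathcal O(\eta)$ by (6.7). For $j\ne i$, (6.2) gives $\sup_t\|G^i_{kh}(t)\mathbf 1_{Z_j}\|\le C$. Hence the terms with $\Psi^j$ are also $\mathcal O(\eta)$ by (6.7).

In the second integral, the times $s<s_0$ and $s\ge R^2$ contribute $\mathcal O(\eta)$, by (6.1) and (6.2). For the remaining times we claim that

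$$|\mathcal Bu(t,x)-\mathcal Bu(t,x^i)|\le C\Lambda^2\big(\sqrt s+\phi_a(s)\big),\qquad x\in\Omega. \tag{6.12}$$

For $r\ge R$, the left side is at most $Cr\le C\Lambda\sqrt s$. For $r<R$ and $x^i\notin\bar\omega$, it vanishes. For $r<R$ and $x^i\in\omega$, replace $b_i(t,x)$ by $b=b_i(t,x^i)$ at the cost $Cr$. What remains is

$$|P(b+\lambda_iG^i(t,x))-P(b+\lambda_iG^i(t,x^i))|.$$

This is at most $C\min\{1,as^{-n/2}\}$. It vanishes unless $aG^i<4$ at one of the two points. Thus (6.6) proves (6.12).

Both parts of (6.3) now give

$$|(D^i(t),\mathcal Bu(t))|\le C\eta\big(s^{-n/4}+s^{-1/2}+\phi_a(s)/s\big).$$

By (6.5), the time integral is at most $C\eta$. $\square$

Our main result follows.

**Theorem 6.1.** *Assume that $x^i\notin\partial\omega$ for all $i$. There are $C,\varepsilon_0>0$, independent of $h$ and of the time grid, such that for $k+h^2\le\varepsilon_0^2$*

$$\|\bar u-\bar u_{kh}\|_U\le C\begin{cases}(k+h^2)\,|\ln(k+h^2)|^{5/2},&n=2,\\[2pt] k+h^2|\ln h|,&n=3.\end{cases}$$

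*In both dimensions,*

$$\|\bar y-\bar y_{kh}\|_{L^2(Q)}+\max_i|(\bar y-\bar y_{kh})(z^i)|\le C(k+h^2|\ln h|).$$

*Proof.* Apply Proposition 6.1 with $\lambda=\bar\lambda$. It gives $|\varrho|\le C\eta$ in Lemma 4.1. This bounds the error in the observed values and shows that

$$\|\bar u_{kh}-\hat u\|_U\le C\eta. \tag{6.13}$$

Hence $\|\bar u-\bar u_{kh}\|_U\le C\mathcal E$ and $\|\bar u-\bar u_{kh}\|_{L^1(I,L^2(\omega))}\le C\eta$. Since $E(s)$ is a contraction on $L^2(\Omega)$, the latter bound gives $\|y(\bar u)-y(\bar u_{kh})\|_{L^2(Q)}\le C\eta$. Estimate (4.1) completes the proof. $\square$

No assumption was made on the active set or on the residuals $\bar y(z^i)-y_d^i$, any of which may vanish. For identification problems it is also useful to control the dependence on $\alpha$.

**Theorem 6.2.** *Let $\omega=\Omega$ and $u_a<0<u_b$, and let $y_d$ be an interior point of $\mathcal S(U_{ad})$. Then $C$ and $\varepsilon_0$ in Theorem 6.1 can be chosen independently of $\alpha>0$.*

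*Proof.* By (3.1) and (3.2), for every $v\in U_{ad}$,

$$\bar\lambda\cdot(\mathcal Sv-y_d)+\alpha N|\bar\lambda|^2\le(\bar u,v-\bar u)_U\le C.$$

The vectors $\mathcal Sv-y_d$ fill a ball about the origin, so $|\bar\lambda|\le C_\lambda$ uniformly in $\alpha$. By Lemma 6.1, $|\mathcal Sv-\mathcal S_{kh}v|\le C\eta L$ on $U_{ad}$. The same argument therefore gives $|\bar\lambda_{kh}|\le C_\lambda$, after enlarging $C_\lambda$. Proposition 6.1 thus applies uniformly in $\alpha$.

Each $G^i$ tends to zero at $\partial\Omega$, uniformly in time. Choose a ball $B'\subset\Omega$, close to $\partial\Omega$ and away from the sensors, such that

$$C_\lambda|\mathbf G|\le\tfrac12\min\{|u_a|,u_b\}\quad\text{on }S=I\times B'.$$

The $G^i$ are linearly independent on $S$. Indeed, a combination vanishing on $S$ vanishes on $Q$ by analyticity in $x$, and only $G^i$ is unbounded near $z^i$.

By (6.2), $|\mathbf G-\mathbf G_{kh}|\le\varepsilon$ on a set $S_{kh}\subset S$ with $|S\setminus S_{kh}|\le C\eta^2/\varepsilon^2\to0$. On $S_{kh}$, neither $\hat u$ nor $\bar u_{kh}$ touches a bound. Consequently, for small $\varepsilon$,

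$$\|\bar u_{kh}-\hat u\|_U\ge\|\mu\cdot\mathbf G_{kh}\|_{L^2(S_{kh})}\ge c|\mu|.$$

Together with (4.3), this proves (6.13) uniformly in $\alpha$. The rest of the proof of Theorem 6.1 is unchanged. $\square$

We finally let the number of samples vary. Call the points *well spread*, with constants $c_*,C_*$, if

$$d(z^i,z^j)\ge c_*N^{-1/n}\quad(i\ne j),\qquad\#\{i:d(z,z^i)\le R'\}\le C_*N(R')^n \tag{6.14}$$

for all $z$ and all $R'\ge N^{-1/n}$. One example is a fixed number of snapshots, taken at fixed times on a quasi-uniform array of sensors. For $n=2$, another is a fixed or moving sensor read at the times $iT/N$. These are sampled versions of the two types of observation in [14].

**Theorem 6.3.** *Assume (6.14), $x^i\in\Omega_{2\rho}$ and $\max_i|y_d^i|\le C_d$. Then*

$$\|\bar u-\bar u_{kh}\|_U\le C\min\{\varepsilon L,\ N^{1/n}\varepsilon^2L^5\}.$$

*The constant and the threshold for $\varepsilon$ depend on the samples only through $\rho,c_*,C_*,C_d$. The bound $C\varepsilon L$ holds without (6.14).*

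*Proof.* By Lemma 6.1, the continuous and discrete reduced costs differ by at most $C\eta L$ on $U_{ad}$. Strong convexity gives $\|\bar u-\bar u_{kh}\|_U^2\le C\eta L$, which is the first bound.

Put $R=\min\{\rho,c_*/2\}N^{-1/n}$. If $R^2\le s_0$, the first bound implies the second. Otherwise we use (6.11) with $\lambda=\bar\lambda$. The states are uniformly bounded, so $|\bar\lambda_i|\le C/N$. Summing over the $\mathcal O(L)$ dyadic radii $R_l=2^lR$ and using (6.14), we obtain

$$\frac1N\sum_jG^j\mathbf 1_{Q\setminus Z_j}\le CL. \tag{6.15}$$

We may therefore take $M=CL$.

Split $\tilde D=\sum_l\tilde D_l$ by restricting the $j$th summand to the shells $R_l\le d(\cdot,z^j)<2R_l$. By (6.2), the squared space-time $L^2$ norm of $D^j$ on such a shell is at most $C\eta^2R_l^{-2-n}$. At most $CNR_l^n$ of these shells overlap at any point, and at most $CNR_l^n$ of them meet a given $Z_i$. It follows that

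$$\|\tilde D_l\|_{L^2(Q)}\le C\eta R_l^{-1},\qquad\sup_t\|\tilde D_l(t)\mathbf 1_{Z_i}\|\le C\eta R_l^{n/2-2}. \tag{6.16}$$

Both bounds sum geometrically in $l$. Since $NR^n\le C$, estimates (6.8) and (6.11) give

$$\|\bar u-\hat u\|_U\le C\varepsilon^2L^{17/4}/R.$$

It remains to estimate

$$\varrho_i=\int_QD^i\,\mathcal B\hat u+\int_{Z_i}G^i\,\mathcal B(\bar u-\hat u)+\int_{Q\setminus Z_i}G^i\,\mathcal B(\bar u-\hat u).$$

The first term is $\mathcal O(\eta L)$. So is the second, by (6.7), (6.11), (6.16) and $\int_0^{R^2}s^{-n/4}ds\le CR^{2-n/2}$. The square of the third is at most $T\int_{Q\setminus Z_i}G^i|\mathcal B(\bar u-\hat u)|^2$. By (6.15), the average of these squares over $i$ is at most $CL\|\bar u-\hat u\|_U^2$.

Thus $N^{-1/2}|\varrho|\le C\varepsilon^2L^{19/4}/R$, and Lemma 4.1 completes the proof. $\square$

## 7. Lower bounds

The following theorem needs neither a special mesh nor specially chosen data.

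**Theorem 7.1.** *Let $u_a<0<u_b$, all $x^i\in\omega$, and $y_d\ne0$. Let the time grid be uniform. Then, for small $\varepsilon$,*

$$\|\bar u-\bar u_{kh}\|_U\ge c(k+h^2).$$

*If $n=2$, there is $c_4>0$ such that, for small $k$ and $h^2\le c_4k$,*

$$c\,k|\ln k|^{5/2}\le\|\bar u-\bar u_{kh}\|_U\le C\,k|\ln k|^{5/2}.$$

*Proof.* Since $P(0)=0$ and $y_d\ne0$, (3.1) implies $\bar\lambda\ne0$. Among the indices with $\bar\lambda_i\ne0$, choose one with maximal $t^i$. By symmetry we may assume $\bar\lambda_i>0$. We use the notation of Section 6 at $z^i$, with $\lambda=\bar\lambda$. The function $b_i$ is smooth near $z^i$, and $b_i(z^i)=0$.

**Step 1.** By continuity, $v=\bar\lambda\cdot\mathbf G$ takes the value $u_b/2$ at a point of $I\times\omega$ near $z^i$, at a time $t$ that is not an observation time. The function $v(t)\in D(A)$ is nonzero and analytic in $\Omega$, so $\Delta v(t)\ne0$ on a dense set. Hence there is a cylinder in $I\times\omega$ on which $\bar u=v$ is smooth, stays away from both bounds, and satisfies $|\partial_tv|=|\Delta v|\ge c$.

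Since $\bar u_{kh}$ is constant in time on each $I_m$, the error on this cylinder is at least $ck$.

At a fixed time and on each cell in the cylinder, $\bar u_{kh}=P(l)$ for an affine function $l$, and $|v-P(l)|\ge\min\{c,|v-l|\}$. Up to $\mathcal O(h^3)$, the difference $v-l$ is a quadratic polynomial whose Laplacian has modulus at least $c$. By scaling and finite dimensionality, such a polynomial has modulus at least $ch^2$ on half of the cell. The error is therefore also at least $ch^2$.

**Step 2.** Let $n=2$ and $h^2\le c_4k$ with $c_4\le1$, so that $L\simeq|\ln k|$. Consider the layer

$$S=\{(t,x):\ k^{1/2}\le s\le k^{1/4},\ \ u_b/3\le\bar\lambda_iH(s,x-x^i)\le u_b/2\}.$$

For small $k$ it lies in $Z_i\cap(I\times\omega)$. Its time sections have area $4\pi s\ln\frac32$, and $r^2/s\simeq L$ on it.

By Lemma 2.1 and Theorem 5.1, we have $b_i\to0$, $G/H\to1$ and $G_{kh}/G\to1$, uniformly on $S$. Thus $b_i+\bar\lambda_iG$ and $b_i+\bar\lambda_iG_{kh}$ lie in $(u_a,u_b)$, and

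$$|\bar u-\hat u|\ge\bar\lambda_i|G_{kh}-G|-\tilde D\quad\text{on }S. \tag{7.1}$$

We claim that, for sufficiently small $c_4$,

$$G_{kh}-G\ge c\,kL^2/s\quad\text{on }S. \tag{7.2}$$

Granting this, we obtain

$$\|G_{kh}-G\|^2_{L^2(S)}\ge ck^2L^4\int_{k^{1/2}}^{k^{1/4}}\frac{ds}s\ge ck^2L^5.$$

On the other hand, $\|\tilde D\|_{L^2(Q)}+\|\hat u-\bar u_{kh}\|_U\le CkL$, by (6.2) and (6.13). The lower bound then follows from (7.1), and the upper bound is Theorem 6.1.

**Step 3.** It remains to prove (7.2). Fix $(t,x)\in S$. Its step family has $m$ equal steps, and $\bar s=mk\in[s,s+2k]$. Let $X$ be a gamma distributed random variable with mean $\bar s$ and variance $k\bar s$. Since $\mathbb E\,e^{-\mu X}=(1+k\mu)^{-m}$,

$$G_{kh}(t,x)=\mathbb E\,\Gamma_h(X),\qquad\Gamma_h(\tau):=(e^{-\tau A_h}P_h\delta_{x^i})(x).$$

Write $H(\tau)=H(\tau,x-x^i)$ and $W=\{\tau:|\tau-\bar s|\le s/L\}$. Note that $s\in W$. Direct differentiation, using $r^2/s\simeq L$, shows that on $W$

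$$H\simeq1,\qquad0<H'\le CL/s,\qquad H''\ge cL^2/s^2 .$$

Now let the time steps tend to zero in Lemma 5.2 and Theorem 5.1, keeping $h$ fixed. Lemma 5.2 with $\xi=0$ and the semigroup property give $|\Gamma_h(\tau)|\le C/\tau$ for all $\tau>0$. Theorem 5.1 and Lemma 2.1 give, on $W$,

$$\Gamma_h\ge H-C\frac{h^2L^2+h^2|\ln h|L}{s}-Ce^{-c/s}\ge H-C\sqrt{c_4}\,\frac{kL^2}s-Ck^2 .$$

Chernoff's inequality gives $\mathbb P(X\notin W)\le2e^{-cm/L^2}$, and $m\ge k^{-1/2}$. Moreover, $\mathbb EX^{-2}\le Cs^{-2}$ and $\mathbb EX^4\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[(X^{-1}+1+X^2)\mathbf 1_{\{X\notin W\}}\big]$$

is therefore smaller than any power of $k$.

Expand $H$ to second order about $\bar s$ on $W$, and use $\mathbb E(X-\bar s)=0$ and $\mathbb E(X-\bar s)^2=k\bar s$. This yields

$$G_{kh}(t,x)\ge H(\bar s)+(c-C\sqrt{c_4})\frac{kL^2}s-Ck^2 .$$

Finally, $H(\bar s)\ge H(s)\ge G(t,x)$. This proves (7.2) for small $c_4$. $\square$

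**Remark 7.1.** For $n=3$, the upper and lower bounds differ only by the factor $|\ln h|$ in the spatial term. That factor enters through Lemma 4.2, and we do not know whether it is needed for the control error.

## References

[1] N. Behringer, D. Meidner and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, Pure Appl. Funct. Anal. 4 (2019), 177–204.

[2] M. van den Berg, *Gaussian bounds for the Dirichlet heat kernel*, J. Funct. Anal. 88 (1990), 267–278.

[3] C. Brett, A. Dedner and C. Elliott, *Optimal control of elliptic PDEs at points*, IMA J. Numer. Anal. 36 (2016), 1015–1050.

[4] E. Casas, M. Mateos and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), 803–822.

[5] L. Chang, W. Gong and N. Yan, *Numerical analysis for the approximation of optimal control problems with pointwise observations*, Math. Methods Appl. Sci. 38 (2015), 4502–4520.

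[6] E. B. Davies, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math. 109 (1987), 319–333.

[7] U. S. Fjordholm, K. H. Karlsen and P. H. C. Pang, *Semi-discrete heat equations with variable coefficients and the parametrix method*, arXiv:2506.18649.

[8] H. Fujita and A. Mizutani, *On the finite element method for parabolic equations, I; approximation of holomorphic semi-groups*, J. Math. Soc. Japan 28 (1976), 749–771.

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[10] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl. 30 (2005), 45–61.

[11] D. Leykekhman and B. Vexler, *Pointwise best approximation results for Galerkin finite element solutions of parabolic problems*, SIAM J. Numer. Anal. 54 (2016), 1365–1384.

[12] D. Leykekhman, B. Vexler and J. Wagner, *Fully discrete pointwise smoothing error estimates for measure valued initial data*, arXiv:2304.13694.

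[13] D. Leykekhman, B. Vexler and D. Walter, *Numerical analysis of sparse initial data identification for parabolic problems*, arXiv:1905.01226.

[14] D. Liang, W. Gong and X. Xie, *Finite element error estimation for parabolic optimal control problems with pointwise observations*, Numer. Math. Theory Methods Appl. 15 (2022), 165–199.

[15] D. Meidner and B. Vexler, *A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I: problems without control constraints*, SIAM J. Control Optim. 47 (2008), 1150–1177.

[16] M. M. H. Pang, *Heat kernels of graphs*, J. London Math. Soc. 47 (1993), 50–64.

[17] W. Richter, *Local limit theorems for large deviations*, Theory Probab. Appl. 2 (1957), 206–220.

[18] A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp. 31 (1977), 414–442.

[19] S. Schwarz, A. Sturm and M. Wardetzky, *Heat kernel asymptotics for scaling limits of isoradial graphs*, arXiv:2301.06852.

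[20] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, 2006.
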